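# The limits of adaptive false discovery rate control under unknown positive dependence

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper asks how many of $s$ null hypotheses can be rejected from the $p$-values alone when the false discovery rate (FDR) must be at most $\alpha$ under all positively regression dependent distributions. Suppose that the empirical distribution of the $p$-values converges to a concave limit $G$. We give an explicit bound $\rho^*(G)$ on the limiting fraction of rejections of every valid procedure whose number of rejections is symmetric and monotone in the $p$-values. We also construct a single procedure, without tuning parameters, that controls the FDR in finite samples and rejects everything that the Benjamini–Hochberg procedure rejects. It attains the bound whenever $\rho^*(G)\le 1/\{2(1-\alpha)\}$ and $G$ does not follow the line $t/\alpha$ on an interval. The first condition holds in the two-group model if at least half of the hypotheses are true. Its constant is sharp: on any larger range, no valid procedure attains the bound for all $G$ at once. For i.i.d. $p$-values, a weaker form of the bound holds for arbitrary procedures. These results measure the power lost by knowing only that the dependence is positive.

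**Keywords** Adaptive procedure · Asymptotic optimality · False discovery rate · Multiple testing · Positive regression dependence

**Mathematics Subject Classification** 62J15 · 62G10 · 62G20

## 1 Introduction

Suppose that $s$ null hypotheses are tested at once and that the *false discovery rate* (FDR) is to be kept below $\alpha$. The procedure of Benjamini and Hochberg (1995), henceforth BH, achieves this for independent $p$-values. It also does so under *positive regression dependence on the subset of true nulls* (PRDS); see Benjamini and Yekutieli (2001). Its FDR is then at most $\pi_0\alpha$, where $\pi_0$ is the proportion of true hypotheses. Under independence, *adaptive* procedures recover the unused part of the level by estimating $\pi_0$. Under positive dependence, they can be very liberal.

Romano et al. (2008a) responded by estimating the joint distribution of the test statistics. Their premise is that a method which ignores the dependence structure must give up power. Their discussants asked whether a better adaptive procedure might do without this information (Ferreira and van de Wiel 2008; Sarkar and Heller 2008), and the rejoinder examined one candidate by simulation (Romano et al. 2008b). Behind this exchange lies a basic question. How much power is available to a procedure that sees only the $p$-values and must be valid under PRDS? Improvements of BH with this guarantee have since been found, but we know of no result that says how far they can go.

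This paper answers the question for large $s$ when the empirical distribution of the $p$-values has a concave limit $G$. Provided that BH rejects a positive limiting fraction of the hypotheses, the relevant quantity is

$$\rho^*(G)=\min\left\{1,\ \inf_t\ \frac{t}{\big(\sqrt{t-\alpha G(t)}+\sqrt{\alpha-\alpha G(t)}\,\big)^2}\right\}, \tag{1}$$

where the infimum is over $t>0$ with $t/(\alpha+t)\le G(t)<t/\alpha$. We prove the following.

- A procedure that is valid under PRDS, and whose number of rejections is symmetric and monotone in the $p$-values, rejects a limiting fraction of at most $\rho^*(G)$. This follows from a finite-sample inequality that holds at every vector of $p$-values (Theorems 2 and 3).
- One explicit procedure is valid under PRDS for every $s$ and contains BH. It attains $\rho^*(G)$ for every concave $G$ that satisfies $\rho^*(G)\le1/\{2(1-\alpha)\}$ and does not equal $t/\alpha$ on an interval (Theorems 1 and 3). The inequality is automatic in two-group models with $\pi_0\ge1/2$.
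- If the $p$-values are i.i.d. from $G$, no PRDS-valid procedure of any kind rejects a fixed fraction above $\rho^*(G)$ with probability tending to one (Theorem 4).
- For $\alpha<1/2$, the constant $1/\{2(1-\alpha)\}$ cannot be increased, whatever procedure is used (Theorem 5).

As an illustration, let $\alpha=0.1$, and let half of the hypotheses be false, with independent one-sided normal statistics shifted by two. In the limit, BH finds 54% of the false hypotheses and our procedure finds 60%. No symmetric monotone procedure valid under PRDS finds more. A method that may rely on independence can approach 73%.

Section 2 introduces the notation, and Sect. 3 reviews earlier work. Section 4 derives the family of curves on which all the results rest. The procedure is given in Sect. 5, and the matching upper bound in Sect. 6. Section 7 treats arbitrary procedures and the sharpness of the range. Section 8 proves (1) and compares it with what can be achieved under known independence. Some open questions are collected in Sect. 9.

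## 2 Setup and notation

Fix $\alpha\in(0,1)$. Let $p=(p_1,\ldots,p_s)\in[0,1]^s$ be $p$-values for null hypotheses $H_1,\ldots,H_s$, and let

$$N(t)=|\{i:p_i\le t\}|,\qquad t\ge0.$$

A distribution $P$ specifies the law of $p$ and the set $I(P)$ of true hypotheses. We always assume that

$$P\{p_i\le u\}\le u\quad\text{for all }u\ge0\text{ and }i\in I(P). \tag{2}$$

Inequalities between vectors are coordinatewise. A set $D$ is *decreasing* if $p\in D$ and $p'\le p$ imply $p'\in D$. The PRDS condition requires that, for every decreasing Borel set $D$ and every $i\in I(P)$,

$$u\mapsto P\{p\in D\mid p_i=u\}\ \text{ is nonincreasing} \tag{3}$$

on a set carrying the law of $p_i$. Averaging shows that $P\{p\in D\mid p_i\le u\}$ is then nonincreasing as well. Denote by $\mathcal P$ the class of distributions satisfying (2) and (3).

A *procedure* chooses the rejected hypotheses as a measurable function of $p$ and, possibly, of an independent randomization. If it makes $R$ rejections, of which $V$ are true hypotheses, then $\mathrm{FDP}=V/\max\{R,1\}$ and $\mathrm{FDR}_P=E_P[\mathrm{FDP}]$. It is *valid* on a class if $\mathrm{FDR}_P\le\alpha$ throughout the class.

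We call a procedure *regular* if $R=R(p)$ is a nonrandom function of $p$ that is symmetric and nonincreasing. Stepup and stepdown procedures with fixed critical values are regular. So are the adaptive procedures of Storey et al. (2004) and Benjamini et al. (2006).

For regular procedures, the upper bound will use only a small class $\mathcal P_0=\{P_{k,q}:0\le k<s,\ 0<q\le1\}$. Under $P_{k,q}$, the first $k$ hypotheses are false and have $p$-value zero, and the others are true. With probability $q$, the null $p$-values are i.i.d. uniform on $(0,q)$. Otherwise they are i.i.d. uniform on $(q,1)$. They are thus exchangeable, and each is exactly uniform on $(0,1)$. The following standard observation shows that $\mathcal P_0\subset\mathcal P$.

**Lemma 1** *Let $Z$ take finitely many real values. Suppose that, given $Z=z$, the $p$-values are independent and each is stochastically nondecreasing in $z$. Suppose also that, for $i\in I(P)$, the law of $Z$ given $p_i=u$ is stochastically nondecreasing in $u$. Then (3) holds.*

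*Proof* The function $h(u,z)=P\{(p_1,\ldots,p_{i-1},u,p_{i+1},\ldots,p_s)\in D\mid Z=z\}$ is nonincreasing in both arguments, and $P\{p\in D\mid p_i=u\}=E[h(u,Z)\mid p_i=u]$. □

Let $\mathcal G$ be the class of distribution functions on $[0,1]$ that are concave there. An atom at zero is allowed. We put $G(t)=1$ for $t\ge1$, so that $G$ is concave and continuous on $[0,\infty)$. Call $G$ *nondegenerate* if there is no interval of positive length on which $G(t)=t/\alpha$.

The main example is the *two-group model*. Each hypothesis is true with probability $\pi_0\in(0,1)$, null $p$-values are uniform, the others have distribution $A\in\mathcal G$, and the $s$ tests are independent. The $p$-values are then i.i.d. from

$$G(t)=\pi_0t+(1-\pi_0)A(t),\qquad0\le t\le1. \tag{4}$$

If $A$ is strictly concave, as for a normal shift, then $G$ is nondegenerate.

## 3 Previous work on adaptive control of the FDR

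BH rejects the hypotheses with the $b$ smallest $p$-values, where

$$b=\max\{r\in\{0,\ldots,s\}:N(\alpha r/s)\ge r\}. \tag{5}$$

If $N/s$ converges uniformly to a nondegenerate $G\in\mathcal G$, then $b/s$ converges to

$$\rho_{\rm BH}(G)=\max\{x\in[0,1]:G(\alpha x)\ge x\};$$

see Genovese and Wasserman (2002).

Under independence, the theory of adaptation is well developed. Finite-sample control is proved by Storey et al. (2004), Benjamini et al. (2006), and Gavrilov et al. (2009), among others. Finner et al. (2009) identify an asymptotically optimal rejection curve by requiring the FDR to equal $\alpha$ whenever the false hypotheses have $p$-value zero and the true ones are independent. Our curves play a corresponding role under PRDS.

Less is known under PRDS. Guo and Rao (2008) show that the critical values of BH cannot be increased within the class of stepup procedures. Blanchard and Roquain (2009) give valid two-stage procedures, which improve on BH only when many hypotheses are rejected. Solari and Goeman (2017) give a uniform improvement of BH whose gain is negligible for large $s$.

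The closest earlier work is that of Goeman (2026). His *closed BH* is a uniform improvement of BH that is valid under PRDS. It is built from the e-closure principle of Xu et al. (2025), which bounds the FDP, for every candidate set of true hypotheses, by $\alpha$ times a variable with mean at most one; see also Ramdas (2026). Our proof of validity follows the same principle. What we add is the upper bound, together with a choice of thresholds that meets it. We make no finite-sample comparison with closed BH and have not determined whether it attains the bound.

Other methods use information about the dependence. Troendle (2000) and Romano et al. (2008a) calibrate a stepdown procedure separately for each possible number of true hypotheses, treating the false ones as certain to be rejected. Fithian and Lei (2022) obtain finite-sample control by conditional calibration when the dependence is fully or partially known. Our bounds concern procedures that have no such information.

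## 4 Motivation for the curves

We start from the calibration in Sect. 4 of Romano et al. (2008a). If $k$ hypotheses are false and $r>k$ are rejected, then the FDP is at least $(r-k)/r$. They apply this fact under the estimated null distribution. We apply it under every member of $\mathcal P_0$. The next two paragraphs are heuristic; the precise version is Theorem 2.

Let $s$ be large and $a=k/s$. Under $P_{k,q}$, with probability $q$, the function $N/s$ is close to $\min\{1,a+(1-a)t/q\}$. Suppose that a regular procedure rejects a fraction $x>a$ when $N/s$ is close to $G$. If this line lies above $G$, the procedure rejects at least as much on the event just described. Its FDR is then at least $q(x-a)/x$.

Validity therefore forces $G$ to reach the line with $q=\alpha x/(x-a)$, and this must hold for every $a<x$. A concave function that reaches all these lines lies above their lower envelope.

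Accordingly, for $0<x\le1$, $0\le a\le x$ and $t\ge0$, define

$$\sigma_x(a)=\frac{(x-a)(1-a)}{\alpha x},\qquad L_{a,x}(t)=a+\sigma_x(a)\,t,\qquad C_x(t)=\min_{0\le a\le x}L_{a,x}(t).$$

Put $C_0=0$, and for $G\in\mathcal G$ define

$$\rho^*(G)=\max\{x\in[0,1]:G(t)\ge C_x(t)\text{ for all }t\ge0\}. \tag{6}$$

We work with this definition and derive (1) from it in Sect. 8. For $a\le x$ with $a<1$, also let

$$\theta(a,x)=\frac{\alpha x}{1+x-2a}.$$

**Lemma 2** *Let $0<x\le1$.*

(i) *$C_x(t)=L_{a,x}(t)$ at $t=\theta(a,x)$.*

(ii) *$C_x(t)\le t/\alpha$, with equality if and only if $t\le\alpha x/(1+x)$. Also $C_x(t)\le x$, with equality if and only if $t(1-x)\ge\alpha x$.*

(iii) *If $x<x'\le1$, then $C_x(t)\le C_{x'}(t)$, with strict inequality for $t>\alpha x/(1+x)$.*

(iv) *The map $(x,t)\mapsto C_x(t)$ is continuous on $[0,1]\times[0,\infty)$.*

*Proof* The function $a\mapsto L_{a,x}(t)$ is convex, with derivative $1-t(1+x-2a)/(\alpha x)$. The derivative vanishes when $t=\theta(a,x)$, which gives (i). Its signs at $a=0$ and $a=x$ give (ii).

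For (iii), let $t>0$ and let $a$ minimize $L_{a,x'}(t)$. If $a>x$, then $C_x(t)\le x<a\le C_{x'}(t)$. If $0<a\le x$, then $\sigma_x(a)<\sigma_{x'}(a)$, and again $C_x(t)<C_{x'}(t)$. If $a=0$, then $C_{x'}(t)=t/\alpha$ and (ii) applies.

Part (iv) follows from $C_x(t)=\min_{0\le v\le1}\{xv+(1-v)(1-xv)t/\alpha\}$, which also holds at $x=0$. □

By (iii) and (iv), the maximum in (6) exists, and $G\ge C_x$ if and only if $x\le\rho^*(G)$. We will also use the special case $a=1/2$ of (i):

$$C_x(\alpha)=1-\frac1{4x}\qquad\text{for }x\ge1/2. \tag{7}$$

Part (i) suggests a procedure. Before rejecting a fraction $x$, check for each $a$ that $N/s$ reaches the line $L_{a,x}$ at the point of tangency $\theta(a,x)$. Under PRDS, a data-dependent threshold is harmless if it grows when the $p$-values shrink. The tangency point is nondecreasing in $x$ exactly when $a\le1/2$. This is the source of both the optimality of the procedure and the limit on its range.

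## 5 A procedure valid under positive dependence

For integers $0\le k<s$ and $0\le r\le s$, let

$$t_{k,r}=\begin{cases}\dfrac{\alpha r}{s-k},&r\le k,\\[2ex]\alpha\max\left\{\dfrac r{s+r-2k},\ \dfrac k{s-k}\right\},&r>k.\end{cases}$$

The difference between the two terms in the maximum has the sign of $(r-k)(s-2k)$. The first term is therefore the relevant one if $k\le s/2$, and the second if $k>s/2$. In either case,

$$t_{k,r}\text{ is nondecreasing in }r,\qquad\text{and}\qquad t_{k,r}\le\frac{\alpha r}{s-k}. \tag{8}$$

**Algorithm 5.1**

1. Compute the number $b$ of BH rejections from (5), and put $\tau=\alpha b/s$.
2. Call $r\in\{1,\ldots,s\}$ *feasible* if
$$N(t_{k,r})\ge k+\frac{(r-k)(s-k)}{\alpha r}\,t_{k,r} \tag{9}$$
for every $k\in\{0,\ldots,\min(r,s-1)\}$ such that $t_{k,r}>\tau$.
3. Let $\hat R$ be the largest feasible $r$, or zero if there is none. Reject the hypotheses with the $\hat R$ smallest $p$-values, breaking ties by index.

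Each instance of (9) compares one ordered $p$-value with a constant, so the algorithm takes at most $O(s^2)$ operations.

**Theorem 1** *For every $s$ and $\alpha$, Algorithm 5.1 is regular, rejects every hypothesis rejected by BH, and satisfies $\mathrm{FDR}_P\le\alpha$ for all $P\in\mathcal P$.*

The proof uses two lemmas. The first is deterministic. Write $N_0(t)=|\{i\in I(P):p_i\le t\}|$.

**Lemma 3** *Suppose that exactly $k<s$ hypotheses are false and that those with the $r\ge1$ smallest $p$-values are rejected. Let $T>0$ and $\lambda=(s-k)T/(\alpha r)$. If $\lambda\le1$ and*

$$N(T)\ge\min\{r,\ k+\lambda(r-k)\}, \tag{10}$$

*then*

$$\mathrm{FDP}\le\frac{\alpha}{s-k}\cdot\frac{N_0(T)}T .$$

*Proof* The claim is that $N_0(T)\ge\lambda V$. If $N(T)\ge r$, all rejected $p$-values are at most $T$, so $N_0(T)\ge V$.

Otherwise, every hypothesis with $p_i\le T$ is rejected, and $N(T)\ge k+\lambda(r-k)$. Let $W=r-V\le k$ be the number of false hypotheses rejected. Then

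$$N_0(T)\ge N(T)-W\ge\lambda(r-W)+(1-\lambda)(k-W)\ge\lambda V.\qquad□$$

The second lemma is the argument of Benjamini and Yekutieli (2001), in the form given by Blanchard and Roquain (2008). We include the short proof.

**Lemma 4** *Let $P\in\mathcal P$ and $i\in I(P)$. If $T=T(p)\ge0$ is nonincreasing and takes finitely many values, then $E_P[T^{-1}1\{p_i\le T\};\,T>0]\le1$.*

*Proof* Let $v_1<\cdots<v_m$ be the positive values of $T$ with $P\{p_i\le v_l\}>0$. The sets $D_l=\{T\ge v_l\}$ are decreasing; put $D_{m+1}=\emptyset$. By (2), the expectation is at most

$$\sum_{l=1}^m\big[P\{D_l\mid p_i\le v_l\}-P\{D_{l+1}\mid p_i\le v_l\}\big].$$

For $l<m$ we have $P\{D_{l+1}\mid p_i\le v_l\}\ge P\{D_{l+1}\mid p_i\le v_{l+1}\}$. The sum is thus bounded by a telescoping sum, which is at most one. □

*Proof of Theorem 1* Clearly $\hat R$ is symmetric. Lowering the $p$-values can only increase $N$ and $\tau$, so a feasible $r$ remains feasible. Hence $\hat R$ is nonincreasing.

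Suppose that $b\ge1$ and take $r=b$. By (8), the right side of (9) is at most $b$. If $t_{k,b}>\tau$, the left side is at least $N(\tau)\ge b$. So $b$ is feasible and $\hat R\ge b$. Since $N(\tau)=b$ by the maximality of $b$, all BH rejections are retained.

Now let $P\in\mathcal P$ have $k$ false hypotheses. We may assume that $k<s$. Define

$$T=\max\{t_{k,\hat R},\ \tau\}.$$

By (8), $T$ is a nonincreasing function of $p$. Suppose that $\hat R=r\ge1$. Then $T>0$. Moreover $T\le\alpha r/(s-k)$, by (8) and $b\le r$, so that $\lambda\le1$ in Lemma 3. We verify (10) in three cases.

First, let $r\le k$. Then $r<s$ and $t_{r,r}=\alpha r/(s-r)>\tau$. Feasibility gives $N(t_{r,r})\ge r$, and $T\ge t_{r,r}$.

Second, let $r>k$ and $t_{k,r}>\tau$. Then (10) follows directly from (9).

Third, let $r>k$ and $t_{k,r}\le\tau$, so that $T=\tau$. Then $r/(s+r-2k)\le b/s$, which implies $rs\le b(s+r-k)$. Therefore

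$$k+\lambda(r-k)=k+\frac{(r-k)(s-k)b}{rs}=b+k\left\{1-\frac{b(s+r-k)}{rs}\right\}\le b= N(T).$$

Lemmas 3 and 4 now give

$$\mathrm{FDR}_P\le\frac\alpha{s-k}\sum_{i\in I(P)}E_P\left[\frac{1\{p_i\le T\}}T;\ T>0\right]\le\alpha.\qquad□$$

## 6 An upper bound for regular procedures

Let $\bar N$ be the least concave majorant of $N$ on $[0,\infty)$. The next result involves no asymptotics and no model for the observed $p$-values.

**Theorem 2** *Suppose that a regular procedure is valid on $\mathcal P_0$. For $0<\gamma\le1/2$, let $d=\gamma^{-1}\log(2/\gamma^3)$. Then, for every $p\in[0,1]^s$,*

$$\bar N(t)\ge(1-\gamma)^2\,s\,C_{R(p)/s}(t)-d-1\qquad\text{for all }t\ge0. \tag{11}$$

We need one lemma on concave functions and one on uniform samples.

**Lemma 5** *Let $\Gamma$ be concave and nonnegative on $[0,\infty)$, and let $0<x\le1$. If $\sup_{t\ge0}\{\Gamma(t)-L_{a,x}(t)\}\ge0$ for every $a\in(0,x]$, then $\Gamma\ge C_x$.*

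*Proof* Since $C_x(0)=0$, it suffices to consider $t_0>0$. Let $c+\sigma t$ be a supporting line of $\Gamma$ at $t_0$. As $\Gamma\ge0$ on $[0,\infty)$, both $c$ and $\sigma$ are nonnegative. If $\sigma\ge1/\alpha$, then $\Gamma(t_0)\ge t_0/\alpha\ge C_x(t_0)$.

Otherwise $\sigma=\sigma_x(a)$ for some $a\in(0,x]$, because $\sigma_x$ decreases continuously from $1/\alpha$ to $0$. The hypothesis gives $c=\sup_t\{\Gamma(t)-\sigma t\}\ge a$. Hence $\Gamma(t_0)\ge L_{a,x}(t_0)\ge C_x(t_0)$. □

**Lemma 6** *Let $B(u)$ be the number of points in $[0,u]$ among $n\ge1$ independent uniform points on $(0,1)$. Let $\gamma$ and $d$ be as in Theorem 2. With probability at least $1-\gamma$,*

$$B(u)\ge(1-\gamma)nu-d\qquad\text{for all }u\in[0,1].$$

*Proof* For $j\ge1$ put $\mu_j=(j-1+d)/(1-\gamma)$. Since $d\ge1$, we have $\mu_j\ge j$. If the inequality fails at a point $u$ with $B(u)=j-1$, then $\mu_j/n<u\le1$ and $B(\mu_j/n)\le j-1$. Chernoff's bound and $1-e^{-\gamma}\ge\gamma-\gamma^2/2$ give

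$$\Pr\{B(\mu_j/n)\le j-1\}\le\exp\{\gamma(j-1)-\mu_j(1-e^{-\gamma})\}\le\exp\{-\gamma d-\gamma^2\mu_j/2\}.$$

The sum over $j\ge1$ is at most $2\gamma^{-2}e^{-\gamma d}=\gamma$. □

*Proof of Theorem 2* Fix $p$. We may assume that $r=R(p)\ge1$, and we put $x=r/s$. We first show that, for each integer $0\le k<r$,

$$\sup_{0\le t\le1}\big\{N(t)+d-k-(1-\gamma)^2s\,\sigma_x(k/s)\,t\big\}\ge0. \tag{12}$$

Put $n=s-k$ and $q_0=\alpha r/\{(1-\gamma)(r-k)\}$. The coefficient of $-t$ in (12) equals $(1-\gamma)n/q_0$. If $q_0\ge1$, then (12) follows on taking $t=1$.

Suppose that $q_0<1$ and that (12) fails. Then there is a $q\in(q_0,1)$ with

$$N(t)\le k-d+(1-\gamma)nt/q\qquad\text{for all }t\in[0,1].$$

Draw $p'$ from $P_{k,q}$, and let $N'$ be its counting function. By Lemma 6, with probability at least $q(1-\gamma)$, all of its null coordinates lie in $(0,q)$ and

$$N'(t)\ge k-d+(1-\gamma)nt/q\qquad\text{for all }t\in[0,q].$$

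On this event $N'(t)=s$ for $t\ge q$, so $N'\ge N$ everywhere. Each order statistic of $p'$ is then at most the corresponding order statistic of $p$, and regularity gives $R(p')\ge r$. Since only $k$ hypotheses are false,

$$\mathrm{FDR}_{P_{k,q}}\ge q(1-\gamma)\frac{r-k}r>\alpha.$$

This contradiction proves (12).

Now let $\Gamma=(\bar N+d+1)/\{(1-\gamma)^2s\}$. For $a\in(0,x)$, take $k=\lfloor as\rfloor$. Then $k<r$, $k+1\ge(1-\gamma)^2as$ and $\sigma_x(k/s)\ge\sigma_x(a)$. So (12) implies $\sup_t\{\Gamma(t)-L_{a,x}(t)\}\ge0$. The same holds for $a=x$, since $\Gamma(1)\ge1\ge x$. Lemma 5 gives $\Gamma\ge C_x$, which is (11). □

*Remark 1* The error terms in (11) do not depend on $s$, so the bound is informative even when $R/s$ is tiny. Put $y=R/(1+R/s)$. At $t=\alpha y/s$, Lemma 2(ii) turns (11) into

$$\bar N(\alpha y/s)\ge(1-\gamma)^2y-d-1.$$

For large $R$, this is nearly the BH inequality in (5) for $y$ rejections, with $\bar N$ in place of $N$.

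We now show that Algorithm 5.1 meets the bound.

**Theorem 3** *Let $G\in\mathcal G$, and consider any sequence of $p$-value vectors, of length $s\to\infty$, for which $\sup_t|N(t)/s-G(t)|\to0$.*

(i) *Every sequence of regular procedures that are valid on $\mathcal P_0$ satisfies*
$$\limsup_{s\to\infty}R/s\le\rho^*(G).$$

(ii) *If $G$ is nondegenerate and*
$$\rho^*(G)\le\frac1{2(1-\alpha)}, \tag{13}$$
*then Algorithm 5.1 satisfies $\hat R/s\to\rho^*(G)$.*

The following lemma provides the margin needed for part (ii).

**Lemma 7** *If $G\in\mathcal G$ is nondegenerate and $0<x<\rho^*=\rho^*(G)$, then $G(t)>C_x(t)$ for all $t\ge\alpha x/(1+x)$.*

*Proof* For $t>\alpha x/(1+x)$, Lemma 2(iii) gives $G(t)\ge C_{\rho^*}(t)>C_x(t)$. On $[0,\alpha\rho^*/(1+\rho^*)]$, the function $G(t)-t/\alpha$ is concave, nonnegative and not identically zero. It is therefore positive at the interior point $\alpha x/(1+x)$, where $C_x(t)=t/\alpha$. □

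*Proof of Theorem 3* (i) Since $G$ is concave, $\bar N/s\le G+o(1)$ uniformly. Suppose that $R/s\ge x$ along a subsequence. Then (11) and Lemma 2(iii) give $G\ge(1-\gamma)^2C_x$. Letting $\gamma\to0$ shows that $x\le\rho^*(G)$.

(ii) The upper bound follows from (i) and Theorem 1. For the lower bound, assume that $\rho^*(G)>0$. For $0<x<\rho^*(G)$ and $0\le a\le x$, put

$$\vartheta=\vartheta(a,x)=\max\left\{\theta(a,x),\frac{\alpha a}{1-a}\right\},\qquad\Delta(a,x)=G(\vartheta)-L_{a,x}(\vartheta).$$

With $a=k/s$ and $x=r/s$, inequality (9) reads $N(\vartheta)/s\ge L_{a,x}(\vartheta)$. We claim that $\Delta(a,x)>0$.

If $a\le1/2$, then $\vartheta=\theta(a,x)\ge\alpha x/(1+x)$, and the claim follows from Lemmas 2(i) and 7.

Let $a>1/2$. Then $\vartheta=\alpha a/(1-a)>\alpha$ and $L_{a,x}(\vartheta)=2a-a^2/x\le x$. If $\vartheta\ge1$, the claim holds because $G(\vartheta)=1>x$. So let $\vartheta<1$. By Lemma 7 and (7), $G(\alpha)>1-1/(4x)$. Concavity and $G(1)=1$ then give

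$$G(\vartheta)>1-\frac1{4x}+\frac{\vartheta-\alpha}{4x(1-\alpha)}\ge1-\frac1{4x}+2\alpha\Big(a-\frac12\Big).$$

The second step uses $4x(1-\alpha)\le2$, from (13), and $\vartheta-\alpha=\alpha(2a-1)/(1-a)\ge4\alpha(a-1/2)$. On the other hand, the concave function $2a-a^2/x$ lies below its tangent at $a=1/2$:

$$2a-\frac{a^2}x\le1-\frac1{4x}+\Big(2-\frac1x\Big)\Big(a-\frac12\Big).$$

Since $2-1/x\le2\alpha$ by (13), the claim follows.

Finally, fix $0<x_0<x_1<\rho^*(G)$. The continuous function $\Delta$ has a positive minimum on the compact set $\{x_0\le x\le x_1,\ 0\le a\le x\}$. By uniform convergence of $N/s$, the integer $r=\lceil x_0s\rceil$ is feasible for all large $s$. Hence $\liminf\hat R/s\ge x_0$, and $x_0$ is arbitrary. □

*Remark 2* Condition (13) holds in the two-group model whenever $\pi_0\ge1/2$. Indeed, (4) then gives $G(\alpha)\le(1+\alpha)/2$. If $\rho^*\ge1/2$, (7) gives $1-1/(4\rho^*)\le(1+\alpha)/2$, which is (13). If $\rho^*<1/2$, there is nothing to prove.

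*Remark 3* Theorem 3 is deterministic. It therefore applies to any dependent sequence of $p$-values whose empirical distribution converges uniformly to a concave limit.

The conclusion carries over from rejections to correct rejections.

**Corollary 1** *Consider the two-group model with $G$ nondegenerate and satisfying (13). Let $\hat W$ be the number of false hypotheses rejected by Algorithm 5.1. Let $W$ be the same number for any sequence of regular procedures valid on $\mathcal P_0$. Then $E[W]\le E[\hat W]+o(s)$.*

*Proof* Let $g$ be the nonincreasing density of $G$ on $(0,1)$. Given $p$, hypothesis $H_i$ is false with probability $w(p_i)$, where $w(0)=1$ and $w(t)=1-\pi_0/g(t)$ for $t>0$. The function $w$ is nonincreasing with values in $[0,1]$. Writing $p_{(1)}\le\cdots\le p_{(s)}$ for the ordered $p$-values, we obtain

$$E[W]\le E\sum_{j\le R}w(p_{(j)})\le E[\hat W]+E[(R-\hat R)^+].$$

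The last term is $o(s)$ by the Glivenko–Cantelli theorem, Theorem 3 and bounded convergence. □

## 7 Arbitrary procedures

We now drop regularity. Write $P_G$ for probabilities computed when the $p$-values are i.i.d. from $G$. Theorem 3(i) cannot hold unchanged, since rejecting everything with probability $\alpha$ is always valid. Nevertheless, $\rho^*(G)$ is still the supremum of the fractions that can be rejected with probability tending to one. This is true whether or not (13) holds.

**Theorem 4** *Let $G\in\mathcal G$.*

(i) *If $\rho^*(G)<x\le1$, every sequence of procedures valid on $\mathcal P$ satisfies*
$$\limsup_{s\to\infty}P_G\{R\ge xs\}<1.$$

(ii) *If $G$ is nondegenerate and $0<x<\rho^*(G)$, there is a sequence of procedures, depending on $x$ and valid under (2) alone, with $P_G\{R\ge xs\}\to1$.*

The procedure in (ii) is tailored to $x$. Theorem 3 shows that a single procedure serves for all $G$ in the range (13). This range cannot be enlarged.

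**Theorem 5** *Let $\alpha<1/2$ and $x_0>1/\{2(1-\alpha)\}$. There exist nondegenerate $G_1,G_2\in\mathcal G$, with $\rho^*(G_j)<x_0$, such that no sequence of procedures valid on $\mathcal P$ satisfies*

$$P_{G_j}\{R\ge xs\}\to1\qquad\text{for all }x<\rho^*(G_j)\text{ and both }j=1,2. \tag{14}$$

Both negative statements rest on the next lemma. It realizes i.i.d. samples as states of a positively dependent distribution.

**Lemma 8** *Let $m\in\{1,2\}$, $a\in(0,1)$ and $G_1,\ldots,G_m\in\mathcal G$. Put $F_j=(G_j-a)^+/(1-a)$. Let $w_j>0$ satisfy*

$$\sum_jw_j\le1\qquad\text{and}\qquad\sum_jw_jF_j(t)\le t\quad\text{for }t\in[0,1].$$

*If $m=2$, assume also that $G_1\ge G_2$, and that the densities $f_j$ of $F_j$ have a ratio $f_2/f_1\in[0,\infty]$ that is nondecreasing on $\{f_1+f_2>0\}$. Then, for every procedure valid on $\mathcal P$ and all $y_j>a$,*

$$\sum_{j=1}^mw_j\Big(1-\frac a{y_j}\Big)P_{G_j}\{R\ge y_js\}\le\alpha+\frac1{a\sqrt s}.$$

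*Proof* The assumptions give $F_j(0)=0$, so each $F_j$ has a density by the concavity of $G_j$.

Let $U_1,\ldots,U_s$ be i.i.d. uniform on $(0,1)$. Independently, let $Z$ equal $j\le m$ with probability $w_j$, and $m+1$ otherwise. If $Z\le m$, put $p_i=G_Z^{-1}(U_i)$, where $G_Z^{-1}$ is the quantile function. If $Z=m+1$, put $p_i=1$. Given $Z=j\le m$, the $p$-values are i.i.d. from $G_j$.

Declare the hypotheses in $I=\{i:U_i>a\}$ to be true, and condition on $I$. For $i\in I$ and $t<1$, the probability of $\{p_i\le t\}$ is $\sum_jw_jF_j(t)\le t$. Thus (2) holds.

Given $Z$, the $p$-values are independent and stochastically nondecreasing in $Z$. For $i\in I$, the value $p_i=1$ implies $Z=m+1$ almost surely, whereas $p_i=u<1$ implies $Z\le m$. In the latter case, if $m=2$, the odds of $Z=2$ against $Z=1$ are $w_2f_2(u)/\{w_1f_1(u)\}$, which is nondecreasing in $u$. By Lemma 1, the conditional distribution given $I$ belongs to $\mathcal P$. Averaging over $I$ gives $E[\mathrm{FDP}]\le\alpha$.

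Let $K=s-|I|$. On the event $\{Z=j,\ R\ge y_js\}$,

$$\mathrm{FDP}\ge1-\frac K{y_js}\ge1-\frac a{y_j}-\frac{|K/s-a|}a.$$

The result follows because $E|K/s-a|\le s^{-1/2}$. □

*Proof of Theorem 4* (i) By Lemma 5, there is an $a\in(0,x]$ with $\sup_t\{G(t)-L_{a,x}(t)\}<0$. Taking $t=1$ gives $\sigma_x(a)>1-a$. Hence $a<x$ and $q_0=\alpha x/(x-a)<1$.

We have $L_{a,x}(t)=a+(1-a)t/q_0$. Since the supremum is strictly negative, there is a $q\in(q_0,1)$ with $G(t)\le a+(1-a)t/q$ on $[0,1]$. Lemma 8, with $m=1$, $w_1=q$ and $y_1=x$, yields

$$\limsup_{s\to\infty} P_G\{R\ge xs\}\le q_0/q<1.$$

(ii) Let $r=\lceil xs\rceil$, which is less than $s$ for large $s$. Put $\theta_k=\alpha r/(s+r-2k)$ for $0\le k\le r$. Reject the hypotheses with the $r$ smallest $p$-values if (9) holds for all these $k$ with $\theta_k$ in place of $t_{k,r}$. Otherwise reject nothing.

Suppose that $k<s$ hypotheses are false. When there are rejections, Lemma 3 applies with $T=\theta_k$ if $k<r$, and with $T=\alpha r/(s-k)\ge\theta_r$ if $k\ge r$. As $T$ is nonrandom, (2) gives $E[N_0(T)]\le(s-k)T$. Hence the FDR is at most $\alpha$.

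By Lemmas 2(i) and 7, $G(\theta(a,y))>L_{a,y}(\theta(a,y))$ for $0\le a\le y$ and $0<y<\rho^*(G)$. Compactness, as in the proof of Theorem 3, and the Glivenko–Cantelli theorem show that $P_G\{R=r\}\to1$. □

*Proof of Theorem 5* Choose $x_1$, $x_2$ and $a$ with

$$\frac1{2(1-\alpha)}<x_2<x_1<\min\{x_0,1\},\qquad\frac12<a<(1-\alpha)x_2.$$

Let $S(\delta)=\sigma_{x_1}(a+\delta)+\sigma_{x_2}(a-\delta)$. We have $\sigma_{x_j}(a)>1-a$ for both $j$, and

$$S'(0)=\frac{2a-1}\alpha\Big(\frac1{x_1}-\frac1{x_2}\Big)<0.$$

We may therefore fix a small $\delta\in(0,a)$ such that

$$\max\{\sigma_{x_1}(a),\,2(1-a)\}\le S(\delta)<S(0),\qquad\frac{a+\delta}{x_1}<\frac{a-\delta}{x_2}<1-\alpha. \tag{15}$$

Define

$$G_1=\min\{1,\ L_{a,x_1},\ L_{a+\delta,x_1}\},\qquad G_2=\min\{1,\ L_{a-\delta,x_2}\}.$$

The line $L_{c,x}$ reaches one at $t=\alpha/(1-c/x)$. By (15), $G_1$ and $G_2$ therefore reach one at points $u_1<u_2<1$. Both belong to $\mathcal G$, and both are nondegenerate because their slopes are less than $1/\alpha$.

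Clearly $G_j\ge C_{x_j}$. Also $G_j\le L_{c,x_j}$ for some $c\in(0,x_j)$. At $t=\theta(c,x_j)$, Lemma 2 then gives $G_j(t)\le C_{x_j}(t)<C_x(t)$ for every $x>x_j$. Thus $\rho^*(G_j)=x_j$.

We check the assumptions of Lemma 8 with $w_1=w_2=(1-a)/S(\delta)\le1/2$. The function $G_2$ is linear on $[0,u_2]$, and the concave function $G_1$ is at least as large at both endpoints. Hence $G_1\ge G_2$. The density $f_1$ is nonincreasing and vanishes beyond $u_1$, while $F_2$ is uniform on an interval with right endpoint $u_2$. So $f_2/f_1$ is nondecreasing where it is defined.

If $G_2(t)\le a$, then

$$(1-a)\{F_1(t)+F_2(t)\}\le\sigma_{x_1}(a)t\le S(\delta)t.$$

If $G_2(t)>a$, then

$$(1-a)\{F_1(t)+F_2(t)\}\le\{\delta+\sigma_{x_1}(a+\delta)t\}+\{-\delta+\sigma_{x_2}(a-\delta)t\}=S(\delta)t.$$

Thus $w_1F_1(t)+w_2F_2(t)\le t$, and Lemma 8 applies.

Suppose that (14) holds. Letting $s\to\infty$ and then $y_j\uparrow x_j$ in Lemma 8 gives

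$$\alpha\ge\frac{1-a}{S(\delta)}\sum_{j=1}^2\Big(1-\frac a{x_j}\Big)=\alpha\,\frac{S(0)}{S(\delta)}>\alpha,$$

a contradiction. □

*Remark 4* For regular procedures, the condition $\pi_0\ge1/2$ in Remark 2 is sharp too. Replace $G_j$ by $\tilde G_j=\min\{G_j,L_{(1-\alpha)x_j,\,x_j}\}$. This is a two-group model with $\pi_0=1-(1-\alpha)x_j$, which can be arbitrarily close to $1/2$. Since $C_{x_j}\le\tilde G_j\le G_j$, we still have $\rho^*(\tilde G_j)=x_j$. By the quantile coupling, a regular procedure satisfying (14) for $\tilde G_1,\tilde G_2$ would satisfy it for $G_1,G_2$.

## 8 The value of knowing the dependence

### 8.1 Closed form and comparisons

**Proposition 1** *If $G\in\mathcal G$ and $\rho_{\rm BH}(G)>0$, then $\rho^*(G)$ is given by (1).*

*Proof* Fix $t>0$, and put $u=t/\alpha$ and $y=G(t)>0$. If $u\le y$ or $y=1$, then $C_x(t)\le y$ for every $x$. When $y=1<u$, the ratio in (1) exceeds one and likewise plays no role.

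Let $y<\min\{u,1\}$. For $x>y$, the inequality $C_x(t)\le y$ holds if and only if $L_{a,x}(t)\le y$ for some $a\in(0,y]$. The last inequality rearranges to

$$\frac ux\ge\psi(a),\qquad\text{where}\quad\psi(a)=\frac{u-y}a+\frac{1-y}{1-a}.$$

For $x\le y$, the inequality $C_x(t)\le y$ is automatic. Since $\psi(y)=u/y$, in all cases $C_x(t)\le y$ is equivalent to $x\le u/\min_{0<a\le y}\psi(a)$.

The convex function $\psi$ has minimum $(\sqrt{u-y}+\sqrt{1-y})^2$ on $(0,1)$, attained at $\sqrt{u-y}/(\sqrt{u-y}+\sqrt{1-y})$. This point is at most $y$ if and only if $y\ge t/(\alpha+t)$. For such $t$, the bound on $x$ is the ratio in (1).

For the remaining $t$, the bound is $x\le G(t)$. If there are any, their infimum $t_1$ is at least $\alpha\rho_{\rm BH}>0$, and $G(t_1)=t_1/(\alpha+t_1)$ by continuity. The ratio in (1) at $t_1$ equals $G(t_1)\le G(t)$. These remaining bounds are therefore redundant. □

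In the two-group model with $\pi_0>\alpha$, the *oracle* runs BH at level $\alpha/\pi_0$. Its limiting threshold and fraction of rejections are

$$t_{\rm or}=\max\{t\in[0,1]:\alpha G(t)\ge\pi_0t\},\qquad\rho_{\rm or}=G(t_{\rm or}).$$

Suppose that independence is known and that the density of $A$ vanishes at one. Then the procedure of Storey et al. (2004), with its tuning parameter close to one, comes arbitrarily near the oracle.

**Proposition 2** *Let $G\in\mathcal G$.*

(i) *We have $\rho^*/(1+\rho^*)\le\rho_{\rm BH}\le\rho^*$. The second inequality is strict if $0<\rho_{\rm BH}<1$.*

(ii) *In the two-group model with $\pi_0>\alpha$, if $t_{\rm or}>0$ and $A(t_{\rm or})<1$, then $\rho^*<\rho_{\rm or}$.*

*Proof* (i) At $t=\alpha\rho^*/(1+\rho^*)$ we have $G(t)\ge C_{\rho^*}(t)=t/\alpha$, which gives the first inequality. Let $x=\rho_{\rm BH}$. Concavity gives $G(t)\ge\min\{t/\alpha,x\}\ge C_x(t)$, so $x\le\rho^*$.

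If $0<x<1$, then $C_x(\alpha x)<x$ by Lemma 2(ii). Also $G(t)>x$ for $t>\alpha x$, because $G$ increases strictly until it reaches one. Hence $G>C_x$ on $[\alpha x,1]$, and by continuity $G\ge C_{x'}$ there for some $x'>x$. Elsewhere $G(t)\ge\min\{t/\alpha,1\}\ge C_{x'}(t)$.

(ii) Put $x=\rho_{\rm or}$ and $a=(1-\alpha)x$, and suppose that $G\ge C_x$. We have $t_{\rm or}<1$ and $\pi_0t_{\rm or}=\alpha x$. Hence $a=(1-\pi_0)A(t_{\rm or})<1-\pi_0$. Moreover,

$$L_{a,x}(t)=a+(1-a)t,\qquad\theta(a,x)=\frac{\alpha x}{1-a+\alpha x}<t_{\rm or}.$$

The concave function $G$ is at least $L_{a,x}$ at $\theta(a,x)$ and at one, and so also at $t_{\rm or}$. This gives $x\ge a+(1-a)t_{\rm or}>a+\pi_0t_{\rm or}=x$, a contradiction. □

*Remark 5* If all false hypotheses have $p$-value zero and $\pi_0>\alpha$, then $G=\min\{1,L_{1-\pi_0,x}\}$ with $x=(1-\pi_0)/(1-\alpha)$. Lemma 2 then gives $\rho^*=x=\rho_{\rm or}$. This is the configuration produced by the asymptotics of Romano et al. (2008a), in which the sample size grows at a fixed distribution. The cost of not knowing the dependence appears once the oracle misses a positive share of the false hypotheses.

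### 8.2 Numerical illustration

Table 1 evaluates (1) numerically in four two-group models. Condition (13) holds in each, so Algorithm 5.1 attains the column $\rho^*$. The density of $A$ vanishes at one in each, so the last column can be approached under known independence.

**Table 1** Limiting fraction of hypotheses rejected at $\alpha=0.1$

| $G(t)$ | $\pi_0$ | $\rho_{\rm BH}$ | $\rho^*$ | $\rho_{\rm or}$ |
|---|---|---|---|---|
| $t^{1/2}$ | 1/2 | 0.100 | 0.105 | 0.200 |
| $t^{1/3}$ | 1/3 | 0.316 | 0.361 | 0.548 |
| $t^{1/4}$ | 1/4 | 0.464 | 0.550 | 0.737 |
| $\frac12t+\frac12\Phi(\Phi^{-1}(t)+2)$ | 1/2 | 0.283 | 0.320 | 0.403 |

The last row is the example of Sect. 1. It is the normal, large-$s$ analogue of the independent design with half of the hypotheses false in Romano et al. (2008a). About a third of the gap between BH and the oracle can be closed without knowing the dependence. In the first row, almost none of it can.

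The bound also gives a test of validity. Sarkar and Heller (2008) drew attention to the stepdown procedure of Gavrilov et al. (2009), with critical values $j\alpha/\{s+1-j(1-\alpha)\}$. At $\alpha=0.1$ and $p_j=(j/s)^2$, it rejects a limiting fraction $1/9$, which exceeds $\rho^*$ in the first row. By Theorem 3(i), its FDR exceeds $\alpha$ somewhere in $\mathcal P_0$ for all large $s$.

## 9 Conclusion

We have determined the largest limiting fraction of rejections compatible with FDR control under PRDS, for $p$-values with a concave, nondegenerate limiting distribution. As long as this fraction is at most $1/\{2(1-\alpha)\}$, it is attained by one procedure that is valid in finite samples and contains BH. On a larger range there is no uniformly best procedure. Some adaptation is therefore free. Reaching the oracle, when the oracle has imperfect power, requires more information about the dependence than PRDS provides.

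Three questions remain. First, the upper bound needs validity on $\mathcal P_0$, so it does not cover procedures that are required to be valid only for Gaussian statistics. Second, when the empirical distribution is far from concave, there is a gap between Theorem 2, which involves $\bar N$, and Algorithm 5.1, which uses $N$. Third, the thresholds were chosen for large $s$, and we do not claim that the procedure is admissible in finite samples.
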